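# Minimum Leakage of the Sparse One-Time Pad via Gibbs' Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse one-time pad splits a private matrix $\mathbf A$ into two sparse shares, $\mathbf R$ and $\mathbf A+\mathbf R$. Suppose that the entries of $\mathbf A$ are i.i.d. over $\mathbb F_q$, $q\ge3$, with equiprobable non-zero values, and that they are padded entry by entry. Xhemrishi, Egger and Bitar showed that, within a structured family of paddings, the total leakage at given sparsity levels is minimized at a root of a cubic. We give a short proof that needs no formula for the leakage, no Lagrange multipliers and no differentiation. The cubic says that the padding distribution factorizes, and Gibbs' inequality then gives optimality. The same argument shows that this distribution minimizes the leakage of each share among all entry-wise paddings with these sparsity levels.

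## I. Introduction

Sparse data is cheap to store and to compute with, but the classical ways of hiding it, the one-time pad [1] and threshold secret sharing [2], produce dense shares. The shares $\mathbf R$ and $\mathbf A+\mathbf R$ can be kept sparse by letting $\mathbf R$ depend on $\mathbf A$. They then reveal something about $\mathbf A$, and one wants them to reveal as little as possible.

This trade-off was introduced in [3], where one share is kept perfectly private. Xhemrishi, Egger and Bitar [4] let both shares leak. Their main result [4, Theorem 1] identifies the best padding in a five-parameter family. The proof expands the leakage into ten logarithmic terms, adds four Lagrange multipliers, reduces nine equations in nine unknowns to a cubic, and appeals to convexity.

Egger et al. [5] treat $n$ equally sparse shares by a similar Lagrange computation. The journal paper [6] states the two-share theorem for equal sparsity levels, again as the solution of a constrained convex program for the expanded leakage. In [4] and [6], the restriction to the five-parameter family is supported by numerical evidence.

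We prove [4, Theorem 1] in full, including existence and uniqueness of the root, from Gibbs' inequality. The model is that of [4]: $q\ge3$, i.i.d. entries with equiprobable non-zero values, and entry-wise padding. The inequality does not use the structure of the competing padding, so it also confirms the numerical observation just mentioned.

The technique is classical. Certifying a product-form distribution by Gibbs' inequality is the standard maximum-entropy argument [7, Theorem 12.1.1], [8]. Bounding a conditional entropy with a fixed backward channel is familiar from the Blahut–Arimoto algorithm [9]. An analogous cubic describes $2\times2\times2$ contingency tables without three-factor interaction [10]. Our contribution is to read the stationarity condition of [4] as a factorization to which these ideas apply.

Section II fixes the model and Section III contains the proof. Section IV applies the argument to $n$ shares, and Section V concludes.

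## II. Preliminaries

*Notation:* Logarithms are to base $q$. A subscript on $\mathrm H$ or $\mathbb E$ names the probability mass function (PMF) in use. For $x\in\mathbb F_q$, let $z(x)=1$ if $x=0$ and $z(x)=0$ otherwise.

**Definition 1.** The *sparsity level* of a random variable $\mathtt X\in\mathbb F_q$ is $\Pr\{\mathtt X=0\}=\mathbb E[z(\mathtt X)]$.

*System model:* The private matrix has i.i.d. entries, and each is padded independently by the same rule. Leakage therefore adds over the entries, and we consider one entry $\mathtt A$ with its pad $\mathtt R$. The PMF of $\mathtt A$ is
$$
P_{\mathtt A}(0)=s,\qquad P_{\mathtt A}(a)=\frac{1-s}{q-1}\quad(a\ne0).
$$
Throughout, $q\ge3$ and $0<s<1$. This loses nothing relative to [4]: there $s>1/q$, the family of paddings is undefined for $q=2$, and for $s=1$ there is nothing to leak.

Fix the desired sparsity levels $s_{\mathbf R}$ and $s_{\mathbf A+\mathbf R}$. A joint PMF of $(\mathtt A,\mathtt R)$ is *admissible* if $\mathtt A$ has PMF $P_{\mathtt A}$ and the shares $\mathtt R$ and $\mathtt A+\mathtt R$ have these sparsity levels. The leakages are
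$$
\mathrm L_1=\mathrm I(\mathtt A;\mathtt R),\qquad \mathrm L_2=\mathrm I(\mathtt A;\mathtt A+\mathtt R).
$$
Since $\mathrm H(\mathtt A)$ is fixed, minimizing the leakage of a share $\mathtt Y$ means maximizing $\mathrm H(\mathtt A|\mathtt Y)$.

*Gibbs' inequality:* If $P$ and $Q$ are PMFs of $(\mathtt A,\mathtt Y)$ and $Q>0$ wherever $P>0$, then
$$
\mathrm H_P(\mathtt A|\mathtt Y)\le\mathbb E_P[-\log Q(\mathtt A|\mathtt Y)].\tag{1}
$$
Equality holds if and only if $P(\cdot|y)=Q(\cdot|y)$ whenever $P_{\mathtt Y}(y)>0$. This is the non-negativity of the Kullback–Leibler divergence [7, Theorem 2.6.3], averaged over $y$. It is the only cited result used in our proofs.

## III. Optimal Padding for Given Sparsity

We call a PMF *structured* if, as in [4], it has the form
$$
P(r|0)=\begin{cases}p_1,&r=0,\\ p_1^{\rm inv},&r\ne0,\end{cases}
\qquad
P(r|a)=\begin{cases}p_2,&r=0,\\ p_3,&r=-a,\\ p_{2,3}^{\rm inv},&\text{otherwise,}\end{cases}\tag{2}
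$$
where $a\neq0$. Such a PMF is invariant under $(a,r)\mapsto(\lambda a,\lambda r)$ for $\lambda\ne0$. Hence each share takes all non-zero values with equal probability.

Put $c=1-s-s_{\mathbf R}-s_{\mathbf A+\mathbf R}$. The sparsity requirements are $sp_1+(1-s)p_2=s_{\mathbf R}$ and $sp_1+(1-s)p_3=s_{\mathbf A+\mathbf R}$.¹ Together with normalization, they are equivalent to
$$
\begin{aligned}
p_1^{\rm inv}&=\frac{1-p_1}{q-1},& p_2&=\frac{s_{\mathbf R}-sp_1}{1-s},\\
p_{2,3}^{\rm inv}&=\frac{c+2sp_1}{(q-2)(1-s)},& p_3&=\frac{s_{\mathbf A+\mathbf R}-sp_1}{1-s}.
\end{aligned}\tag{3}
$$
All five parameters are non-negative exactly when $p_1$ lies in the interval
$$
\mathcal J=\big\{p_1:\ \max\{-c,0\}\le 2sp_1\le2\min\{s,s_{\mathbf R},s_{\mathbf A+\mathbf R}\}\big\}.
$$
With $\theta=(q-2)^2/(q-1)$, define
$$
f(p_1)=p_1(c+2sp_1)^2-\theta(1-p_1)(s_{\mathbf R}-sp_1)(s_{\mathbf A+\mathbf R}-sp_1).
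$$
This is the cubic $\alpha p_1^3+\beta p_1^2+\gamma p_1+\delta$ of [4], since expanding gives
$$
\begin{aligned}
\alpha&=s^2(4+\theta),&\beta&=4sc-\theta s(s+s_{\mathbf R}+s_{\mathbf A+\mathbf R}),\\
\delta&=-\theta s_{\mathbf R}s_{\mathbf A+\mathbf R},&\gamma&=c^2+\theta(ss_{\mathbf R}+ss_{\mathbf A+\mathbf R}+s_{\mathbf R}s_{\mathbf A+\mathbf R}).
\end{aligned}
$$

¹ The labels $p_2$ and $p_3$ are interchanged in [4, Eqs. (5), (6)]. We use the labeling dictated by (2), as does [6]. The cubic and the interval are unaffected.

**Theorem 1** (cf. [4, Theorem 1])**.** *Let $q\ge3$ and $0<s<1$, and suppose that an admissible structured PMF exists, i.e., $\mathcal J\ne\emptyset$. Then $f$ has exactly one root $p_1^\star$ in $\mathcal J$. The PMF $Q$ obtained from $p_1^\star$ by (2) and (3) is the unique minimizer of $\mathrm L_1+\mathrm L_2$ among admissible structured PMFs.*

*Proof.* By (3), dividing $f(p_1)=0$ by $(q-2)^2(1-s)^2$ turns it into
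$$
p_1\,(p_{2,3}^{\rm inv})^2=p_1^{\rm inv}\,p_2\,p_3.\tag{4}
$$
On $\mathcal J$ all factors are non-negative. Those on the left increase strictly, and one of them vanishes at the left endpoint. Those on the right decrease strictly, and one of them vanishes at the right endpoint. So (4) has exactly one solution in $\mathcal J$. If $\mathcal J$ is a single point, $Q$ is the only candidate and we are done. Otherwise the solution is interior, and $Q$ is positive everywhere.

At the root, put $u=p_2/p_{2,3}^{\rm inv}$ and $v=p_3/p_{2,3}^{\rm inv}$. Then (4) reads $p_1=p_1^{\rm inv}uv$, so the five cases of (2) merge into
$$
Q(r|a)=w(a)\,u^{z(r)}\,v^{z(a+r)},\tag{5}
$$
where $w(0)=p_1^{\rm inv}$ and $w(a)=p_{2,3}^{\rm inv}$ for $a\ne0$.

Let $\mathtt Y$ be either share, with value $y=r$ or $y=a+r$. By Bayes' rule,
$$
Q(a|y)=\frac{P_{\mathtt A}(a)\,w(a)\,u^{z(r)}\,v^{z(a+r)}}{Q_{\mathtt Y}(y)}.
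$$
Each factor, including the denominator, depends on just one of the bits $z(a)$, $z(r)$, $z(a+r)$. Admissibility fixes the distribution of each of these bits. Hence $\log Q(\mathtt A|\mathtt Y)$ has the same mean under every admissible $P$, and (1) gives
$$
\mathrm H_P(\mathtt A|\mathtt Y)\le\mathbb E_P[-\log Q(\mathtt A|\mathtt Y)]=\mathbb E_Q[-\log Q(\mathtt A|\mathtt Y)]=\mathrm H_Q(\mathtt A|\mathtt Y).\tag{6}
$$
Thus $Q$ minimizes both $\mathrm L_1$ and $\mathrm L_2$. If $P$ is also structured, then $P_{\mathtt R}=Q_{\mathtt R}$, so equality in (6) for $\mathtt Y=\mathtt R$ forces $P=Q$. ∎

**Remark 1.** Relation (4) is [4, Eq. (7)], where it is the outcome of the Lagrange computation. Once written as (5), it certifies optimality directly, and the leakage never has to be evaluated.

Inequality (6) did not require $P$ to be structured. Up to a boundary case, we have therefore also proved the following, whose total-leakage version was observed numerically in [4] and [6].

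**Corollary 1.** *Let $q\ge3$ and $0<s<1$. If any admissible PMF exists, then $\mathcal J\neq\emptyset$, and $Q$ minimizes each of $\mathrm L_1$ and $\mathrm L_2$ among all admissible PMFs.*

*Proof.* Let $P$ be admissible and put $t=P(0|0)$. If two of $\mathtt A$, $\mathtt R$, $\mathtt A+\mathtt R$ vanish, so does the third. The events that all three vanish, that only $\mathtt A$, only $\mathtt R$ or only $\mathtt A+\mathtt R$ vanishes, and that none vanishes thus have probabilities
$$
st,\quad s(1-t),\quad s_{\mathbf R}-st,\quad s_{\mathbf A+\mathbf R}-st,\quad c+2st.
$$
These are non-negative, so $t\in\mathcal J$. If $\mathcal J$ has more than one point, (6) was proved above.

Otherwise $t=p_1^\star$, and $P$ and $Q$ give each of the five events the same probability. Both $Q(a,r)$ and $Q_{\mathtt Y}(y)$ are constant on each event. So $Q>0$ wherever $P>0$, the two expectations in (6) agree, and (6) holds again. ∎

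## IV. Sparse Secret Sharing With More Shares

This section is not needed for Theorem 1. It shows that the same argument handles the schemes of [5] and [6].

### A. Construction of the Shares

Let $2\le n<q$, and let the shares be $\mathtt Y_i=\mathtt A+x_i\mathtt R$ for distinct non-zero $x_1,\dots,x_n\in\mathbb F_q$. Write $N(a,r)=\sum_i z(a+x_ir)$ for the number of vanishing shares. In analogy with (5), define for $u>0$
$$
Q_u(r|a)=\frac{u^{N(a,r)}}{Z(a)},\qquad
Z(a)=\begin{cases}u^n+q-1,&a=0,\\ nu+q-n,&a\ne0.\end{cases}
$$
These PMFs belong to the family of [5] and satisfy its stationarity condition [5, Eq. (8)]. Under $Q_u$, every share has sparsity level
$$
\sigma(u)=\frac{su^n}{u^n+q-1}+\frac{(1-s)u}{nu+q-n}.
$$
The function $\sigma$ increases continuously and strictly from $0$ to $s+(1-s)/n$. No padding has a larger average sparsity than this limit, because $N(a,r)\le1$ for $a\ne0$.

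### B. Analysis of the Leakage

**Theorem 2.** *Let $2\le n<q$, $0<s<1$ and $0<s_{\rm avg}<s+(1-s)/n$, and let $u$ solve $\sigma(u)=s_{\rm avg}$. Then $Q_u$ minimizes $\sum_i\mathrm I(\mathtt A;\mathtt Y_i)$ among all entry-wise paddings whose $n$ sparsity levels have average $s_{\rm avg}$.*

*Proof.* Write $Q=Q_u$. By invariance under scaling, all shares have the same PMF $g$ under $Q$, with $g(0)=s_{\rm avg}$ and $g$ constant on the non-zero values. Hence
$$
\sum_i\log Q_{\mathtt A|\mathtt Y_i}(a|a+x_ir)=n\log\frac{P_{\mathtt A}(a)\,u^{N(a,r)}}{Z(a)}-\sum_i\log g(a+x_ir)
$$
is an affine function of $z(a)$ and $N(a,r)$. These have means $s$ and $ns_{\rm avg}$ under every competing $P$, including $Q$. Summing (1) over the shares gives $\sum_i\mathrm H_P(\mathtt A|\mathtt Y_i)\le\sum_i\mathrm H_Q(\mathtt A|\mathtt Y_i)$. ∎

In this range of $s_{\rm avg}$, the minimum total leakage is therefore attained with equally sparse shares. This is known for $n=2$ within the structured family [5, Lemma 1], and was conjectured for $n\ge3$ in [6, Section VI].

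## V. Conclusion and Future Directions

The cubic of [4] is the condition for a structured padding to factor over the secret and its two shares. Given this factorization, optimality follows from Gibbs' inequality, for each share separately and against all entry-wise paddings of the same sparsity levels. The proof relies on the non-zero values of the secret being equiprobable, since this makes $Q_{\mathtt Y}(y)$ a function of $z(y)$. Other source distributions, correlated entries and colluding nodes are not treated here.
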